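# Beating the Unordered Set Estimator with Samples That Are Never Evaluated

Claude

*Autonomous unpublished manuscript*

## Abstract

The unordered set estimator is the Rao-Blackwellization of three other estimators. We ask whether it can itself be improved for every function at once, without extra function evaluations. From three samples onwards, it can. For every non-uniform softmax policy, one additional sample that is drawn but never evaluated gives an unbiased gradient estimator that beats the unordered set estimator with baseline on every non-constant reward. In a toy example the variance drops by at least 27% for all rewards. For the plain estimator, which is Murthy's estimator in survey sampling, we prove inadmissibility for almost every distribution on $N$ outcomes when the sample size satisfies $3\le k\le N-2$. We also give a closed-form improvement that may swap one sample, and show that no improvement of the plain estimator can save a whole evaluation.

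## 1 Introduction

Look before you weigh! We show that a sample can reduce variance even if its function value is never computed. Let $p$ be a positive distribution on a domain $D$ of finite size $N$, with parameters $\theta$ and scores $g_i=\nabla_\theta\log p_i$. For an expensive function $f$ that does not depend on $\theta$, we want unbiased estimates of

$$\sum_{i\in D}p_if_i\qquad\text{and}\qquad\nabla_\theta\sum_{i\in D}p_if_i=\sum_{i\in D}p_ig_if_i .$$

Kool et al. (2020) evaluate $f$ on $k$ samples without replacement. Their estimators average out the order of the samples and the $(k+1)$-th Gumbel value, so further Rao-Blackwellization gains nothing. But the sampler could also reveal *which* element comes next, along with its probability. That element carries no information about $f$. Can it nevertheless lower the variance for every $f$?

We prove that it can, with the transition occurring at $k=3$.

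**Related work.** The plain estimator is due to Murthy (1957). No unbiased estimator of a population total is uniformly best in general (Godambe, 1955), so the usual question is whether an estimator is *admissible*, meaning that no competitor is always as good and sometimes better. Murthy's estimator is admissible for $k=2$ (Joshi, 1970; see also Sengupta, 1980). Patel & Dharmadhikari (1978) study its admissibility among linear unbiased estimators. We could not consult that paper, and claim no novelty for the admissible cases in Theorem 2(b). We know of no earlier inadmissibility result for Murthy's estimator or for its gradient version with baseline.

Szegedy (2006) proves that priority sampling is within one sample of optimal for the sum of per-item variances. Theorem 4 is similar in spirit. Jolly & Xavier (2026) use the $(k+1)$-th sample as a threshold item for a best-of-$K$ objective.

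## 2 Preliminaries

Let $b_1,b_2,\dots$ be drawn from $p$ without replacement, and let $S^k=\{b_1,\dots,b_k\}$ with $k<N$. For $A\subseteq D$, put $q_A=1-\sum_{i\in A}p_i$, and let $V_A$ be the space of vectors that are supported on $A$ and sum to zero. We write $\mathbf 1_i$ for the $i$-th unit vector and $A\setminus ij$ for $A\setminus\{i,j\}$.

**Set probabilities.** For $C\subseteq S\ne D$, the probability of sampling $S\setminus C$ from the restricted domain $D\setminus C$ is (Kool et al., 2020, Appendix B)

$$p^{D\setminus C}(S\setminus C)=\int_0^\infty q_Se^{-q_St}\prod_{i\in S\setminus C}(1-e^{-p_it})\,dt. \tag{1}$$

Let $\langle\cdot\rangle_S$ denote expectation over $t$ with density proportional to $e^{-q_St}\prod_{i\in S}(1-e^{-p_it})$. Define

$$h_i(t)=\frac{p_i}{e^{p_it}-1},\qquad u_i(t)=p_i+h_i(t)=\frac{p_i}{1-e^{-p_it}},\qquad z(S)=\int_0^\infty\frac{e^{-t}\,dt}{\prod_{i\in S}h_i(t)} .$$

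Both $h_i$ and $u_i$ are strictly decreasing. By (1), $P(S^k=S)=q_Sz(S)\prod_{i\in S}p_i$. Integration by parts shows that $z$ is a rational function of $p$:

$$z(\emptyset)=1,\qquad q_S\,z(S)=\sum_{i\in S}z(S\setminus i)\quad(S\neq\emptyset). \tag{2}$$

**The estimators.** In terms of the leave-one-out ratios $R$ of Kool et al., equation 1 gives, for distinct $i,j\in S$,

$$\begin{aligned}
w_i(S)&:=p_iR(S,i)=\langle u_i\rangle_S=p_i+z(S\setminus i)/z(S),\\
W_{ij}(S)&:=p_ip_jR(S,i)R^{D\setminus i}(S,j)=\langle u_iu_j\rangle_S .
\end{aligned}$$

Here $w_i(S)=P(b_1=i\mid S^k=S)$ and $W_{ij}(S)=(1-p_i)P(b_1=i,b_2=j\mid S^k=S)$. Let $L(S)$ be the Laplacian of the complete graph on $S$ with conductances $W_{ij}(S)$. For $k\ge2$ its diagonal is

$$L_{ii}(S)=(1-p_i)\,w_i(S). \tag{3}$$

We extend $w$ and $L$ by zero outside $S$, and let $G$ have columns $g_i$. The unordered set estimator and its policy gradient version with baseline are

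$$e^{\rm US}=w(S^k)^\top f,\qquad e^{\rm BL}=G\,L(S^k)f .$$

For a Laplacian $L$, the effective resistance is $\Omega_{ij}(L)=(\mathbf 1_i-\mathbf 1_j)^\top L^+(\mathbf 1_i-\mathbf 1_j)$.

**Comparing estimators.** The variance of a vector is the trace of its covariance matrix. One estimator *beats* another if it is unbiased, has zero variance for constant $f$, and has strictly lower variance for every other $f$. An estimator is *linearly admissible* if no different linear unbiased estimator that evaluates $f$ only on $S^k$ has at most its variance for all $f$.

## 3 Methodology

We condition on a slightly larger sample, and improve the estimator within it while preserving its conditional mean.

### 3.1 Two lemmas

The first lemma is a form of the standard duality between admissible and Bayes linear estimators (see LaMotte, 1982). Let $S$ be a random subset of $A$, and let $X(S)$ be matrices with rows in $V_A$. Call a symmetric operator $\Sigma$ on $V_A$ a *certificate* if a single linear map $\Lambda$ satisfies

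$$X(S)\,\Sigma x=\Lambda x\qquad\text{for every possible }S\text{ and every }x\in V_S. \tag{4}$$

**Lemma 1.** *Consider random matrices $Z$ with rows in $V_S$ and $\mathbb EZ=0$.*

*(a) If $0$ is the only certificate, some $Z=Z(S)$ satisfies $\operatorname{Var}((X+Z)f)<\operatorname{Var}(Xf)$ for every $f$ that is non-constant on $A$. For other $f$, $Zf=0$.*

*(b) If there is a positive definite certificate and $\operatorname{Var}((X+Z)f)\le\operatorname{Var}(Xf)$ for all $f$, then $Z=0$ almost surely.*

*Proof.* (a) Consider the linear map $Z\mapsto\mathbb E[X^\top Z+Z^\top X]$ into the symmetric operators on $V_A$. Suppose $\Sigma$ is orthogonal to its image. Then $\mathbb E\operatorname{tr}(X\Sigma Z^\top)$ vanishes whenever $\mathbb EZ=0$. For some $\Lambda$, it therefore equals $\operatorname{tr}(\Lambda\,\mathbb EZ^\top)$ for all $Z(S)$ with rows in $V_S$. This is (4), so $\Sigma=0$ and the map is onto.

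We can thus solve the linear system

$$\mathbb EZ_0=0,\qquad\mathbb E[X^\top Z_0+Z_0^\top X]=-I\ \text{ on }V_A. \tag{5}$$

Take $Z=\varepsilon Z_0$ with $\varepsilon=1/(2\,\mathbb E\|Z_0\|_F^2)$. The variance decreases by at least $\varepsilon\|\bar f\|^2/2$, where $\bar f$ is the projection of $f$ on $V_A$.

(b) Averaging over a centred random $f$ with covariance $\Sigma$ gives $2\,\mathbb E\operatorname{tr}(X\Sigma Z^\top)+\mathbb E\operatorname{tr}(Z\Sigma Z^\top)\le0$. The first term is $2\operatorname{tr}(\Lambda\,\mathbb EZ^\top)=0$. ∎

Both estimators are exact for constant $f$. A linear competitor that is never worse must also be exact there, so it differs from them by a matrix $Z$ as in the lemma. Hence part (b) with $A=D$ proves linear admissibility.

The second lemma says that the weights are never balanced around a cycle of three distinct probabilities. It is false for $k=2$.

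**Lemma 2.** *Let $|U|=k+1\ge4$, and let $1,2,3\in U$ have distinct probabilities. Then*

$$w_1(U\setminus2)\,w_2(U\setminus3)\,w_3(U\setminus1)\ne w_2(U\setminus1)\,w_3(U\setminus2)\,w_1(U\setminus3).$$

*Proof.* See Appendix A. ∎

### 3.2 The policy gradient estimator with baseline

**Theorem 1.** *(a) Let $3\le k<N$ and let $p$ be non-uniform. Suppose any $k+1$ scores are affinely independent, as they are when $\theta$ is the vector of softmax logits. Then $e^{\rm BL}$ is beaten by a linear estimator that evaluates $f$ only on $S^k$, and uses probabilities and scores only on $S^{k+1}$.*

*(b) If $k=2$, or if $k\ge2$ and $p$ is uniform, then $e^{\rm BL}$ is linearly admissible.*

*Proof.* (a) Condition on $S^{k+1}=U$. Then $S^k=U\setminus l$ with probability proportional to $z(U\setminus l)$, which depends only on the probabilities in $U$. If $p$ is constant on $U$, we keep $e^{\rm BL}$. Otherwise we apply Lemma 1(a) to $X(S)=GL(S)$, regarded as a map into $GV_U$. For any non-constant $f$, both $p$ and $f$ are non-constant on some $U$, because $k+1\ge4$. So it suffices to show that every certificate is zero.

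Since $G$ is injective on $V_U$, equation 4 becomes $L(S)\Sigma x=\Lambda x$ for some $\Lambda:V_U\to V_U$. Row $l$ of $L(U\setminus l)$ is zero, so $(\Lambda x)_l=0$ whenever $x_l=0$. Thus $(\Lambda x)_l=\alpha_lx_l$. As $\Lambda$ preserves $V_U$, all $\alpha_l$ have a common value $\alpha$. It follows that

$$y^\top\Sigma x=\alpha\,y^\top L(S)^+x\qquad(x,y\in V_S).$$

If $\alpha=0$, the quadratic form of $\Sigma$ vanishes at every $\mathbf 1_i-\mathbf 1_j$, so $\Sigma=0$. Otherwise rescale to $\alpha=1$. Then *$\Omega_{ij}(L(S))$ is the same for all $k$-subsets $S\subset U$ containing $i$ and $j$.* We obtain a contradiction in three cases, which cover every $U$ on which $p$ is non-constant.

*Case 1: elements $1,2,3$ have distinct probabilities.* Choose another element $o\in U$, and let $M$ be the matrix of the form $\Sigma$ in the basis $\mathbf 1_i-\mathbf 1_o$. When $o\in S$, the principal submatrices of $L(S)$ and $M$ on $S\setminus o$ are inverses. For distinct $i,l\in\{1,2,3\}$, Cramer's rule and (3) give

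$$(1-p_i)\,w_i(U\setminus l)=\frac{\det M_{U\setminus oil}}{\det M_{U\setminus ol}} .$$

The numerator is symmetric in $i$ and $l$, which contradicts Lemma 2.

*Case 2: $p_i=p_j=p_l\ne p_m$ for four distinct elements.* For $S\ni i,j$, the vector $\mathbf 1_i-\mathbf 1_j$ is an eigenvector of $L(S)$, so

$$2/\Omega_{ij}(L(S))=\big\langle(1-p_i)u_i+u_i^2\big\rangle_S .$$

The integrand is strictly decreasing. The densities for $S=U\setminus m$ and $S=U\setminus l$ have a ratio proportional to $(e^{p_lt}-1)/(e^{p_mt}-1)$, which is strictly monotone. The two resistances therefore differ.

*Case 3: $k=3$.* Put $a_i=1/(1-p_i)$. For $S=\{1,2,3\}$, summing over the six orders gives $1/W_{ij}=q_{ij}\sum_{l<m}(a_l+a_m)/q_{lm}$. With $\varrho=q_{23}/q_{13}$, the series and parallel laws yield

$$\Omega_{12}(L(S))=a_1+a_2+\frac{q_{12}}{q_{12}+q_{13}+q_{23}}\Big[a_1\varrho+\frac{a_2}\varrho+a_3\Big(2+\varrho+\frac1\varrho\Big)\Big].$$

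Label the elements so that $p_1\ge p_2$. Then $a_1\ge a_2$, and $\varrho\ge1$ is non-decreasing in $p_3$. So $\Omega_{12}$ is strictly increasing in $p_3$, and it changes when element 3 is replaced by one of different probability.

(b) For $k=2$ we have $W_{ij}=1/(a_i+a_j)$. Hence $L(S)\Sigma x=x$ on $V_S$ when $\Sigma$ is the form $\operatorname{diag}(a_i)$ restricted to $V_D$. For uniform $p$, a multiple of the identity does the same. Apply Lemma 1(b). ∎

### 3.3 The unordered set estimator

Let $U\ne D$ have $k+1$ elements. Put

$$m_l=\langle h_l\rangle_U,\qquad c_{il}=\langle h_ih_l\rangle_U-m_im_l\quad(i\ne l).$$

Each $c_{il}$ is positive, being a covariance of strictly decreasing functions. These are the coefficients of Murthy's variance estimator, whose non-negativity is due to Pathak & Shukla (1966). Let $Q_U$ be the Laplacian with conductances $c_{il}$.

Removing $l$ from $U$ multiplies the density of $t$ by $h_l/m_l$, which raises $w_i$ by $c_{il}/m_l$. Since the weights sum to one,

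$$d_l:=w(U\setminus l)-w(U)=-Q_U\mathbf 1_l/m_l. \tag{6}$$

This also holds for $U=D$ if we set $w(D)=p$, $m_l=z(D\setminus l)$ and $c_{il}=z(D\setminus il)$.

By (6), $d_l^\top Q_U^+x=0$ for $x\in V_{U\setminus l}$. Thus $Q_U^+$ is a positive definite certificate given $S^{k+1}=U$, and the construction of Theorem 1 gains nothing. It succeeds with a second unevaluated sample.

**Theorem 2.** *(a) Let $3\le k\le N-2$. For all $p$ outside a proper algebraic subset of the simplex, $e^{\rm US}$ is beaten by a weighted average of the values of $f$ on $S^k$. Its weights are positive and use probabilities only on $S^{k+2}$.*

*(b) If $k\in\{1,2,N-1\}$ or $p$ is uniform, then $e^{\rm US}$ is linearly admissible.*

*Proof.* For (a), see Appendix B. For (b), use Lemma 1(b) with $X(S)=(w(S)-p)^\top$. The identity is a certificate when $k=1$ or $p$ is uniform, and $Q_D^+$ is one when $k=N-1$. For $k=2$ we have $w_i(S)\propto1/(1-p_i)$, so $\operatorname{diag}(1-p_i)$ is a certificate. ∎

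Averaging over the unevaluated samples gives a function of $S^k$ and its $f$-values alone, with no larger variance. Murthy's estimator is therefore inadmissible in the classical sense.

### 3.4 A closed form that swaps one sample

If we may choose which element of $U=S^{k+1}$ to leave unevaluated, a $3\times3$ linear system suffices. We construct a second estimator with the same mean and variance as $e^{\rm US}$, mix the two equally, and Rao-Blackwellize over the choice between them.

**The swap estimator.** Given $U$, pick uniformly a triple of elements with distinct probabilities, and label it $\{1,2,3\}$. If there is no such triple, or it does not contain $b_{k+1}$, return $e^{\rm US}$. Otherwise let $\rho\in\mathbb R^3$ be the positive unit vector with $\rho_l^2\propto z(U\setminus l)$, so that $\rho_l^2$ is the conditional probability of $b_{k+1}=l$. Put $B_{li}=\rho_lw_i(U\setminus l)$ and

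$$o_1=(t_1,B_{31},-B_{21}),\quad o_2=(-B_{32},t_2,B_{12}),\quad o_3=(B_{23},-B_{13},t_3).$$

Each $o_j$ is orthogonal to column $j$ of $B$. Mutual orthogonality of the $o_j$ is a linear system in $t_1,t_2,t_3$. Its determinant is $\pm(B_{12}B_{23}B_{31}-B_{21}B_{32}B_{13})$, which is non-zero by Lemma 2. Solve it, and let $O$ have rows $o_j/\|o_j\|$. Bases of this kind also appear in quantum state exclusion (Caves et al., 2002; Johnston et al., 2023).

Set $\rho'=O\rho$. With probability $r_j=(\rho_j^2+\rho_j'^2)/2$, leave $j$ unevaluated and use the weights

$$w^{*j}=\frac1{2r_j}\Big(\rho_j^2\,w(U\setminus j)+\rho'_j\sum_{l=1}^3O_{jl}\,\rho_l\,w(U\setminus l)\Big).$$

These sum to one and vanish at $j$.

**Theorem 3.** *Let $3\le k<N$. If $p$ takes at least three distinct values, the swap estimator beats $e^{\rm US}$ using $k$ evaluations.*

*Proof.* Condition on $U$, on the triple, and on the triple containing $b_{k+1}$. Let $E_l=w(U\setminus l)^\top f$, $\xi_l=\rho_lE_l$ and $\xi'=O\xi$. Then $e^{\rm US}$ has mean $\rho^\top\xi$ and second moment $\|\xi\|^2$.

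The swap estimator equals $(\rho_j\xi_j+\rho'_j\xi'_j)/(2r_j)$ with probability $r_j$. Its mean is $\rho^\top\xi$, since $O$ is orthogonal. By Lagrange's identity its second moment is

$$\|\xi\|^2-\sum_j\frac{(\rho_j\xi'_j-\rho'_j\xi_j)^2}{4r_j},\qquad\text{where}\quad\rho_j\xi'_j-\rho'_j\xi_j=\rho_j\sum_{l\ne j}O_{jl}\rho_l(E_l-E_j).$$

The off-diagonal entries in each row of $O$ are non-zero and have opposite signs. Taking $j$ with $E_j$ the median shows that the gain is positive unless $E_1=E_2=E_3$.

For non-constant $f$, choose $U$ on which $f$ is non-constant and $p$ takes at least three values. If no triple in $U$ gave a gain, all $E_l$ with $l\in U$ would be equal. By (6), $Q_Uf$ would be a multiple of the positive vector $(m_l)$. Its entries sum to zero, so $Q_Uf=0$ and $f$ is constant on $U$, a contradiction. ∎

Theorems 2(a) and 3 apply to every linear functional of $g_if_i$. They therefore reduce the whole covariance matrix of the policy gradient estimator without baseline, in the semidefinite order.

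### 3.5 A limit on the improvement

**Theorem 4.** *Let $2\le k<N$. No unbiased estimator that uses at most $k-1$ evaluations on average has variance at most that of $e^{\rm US}$ for every $f$. This includes nonlinear and adaptive estimators that know all of $p$.*

*Proof.* See Appendix C. ∎

**Scope & limitations.** For sequence models, the extra samples come from widening Stochastic Beam Search (Kool et al., 2019) by one or two. System (5) has $O(k^3)$ unknowns in both applications, independently of $N$. Theorem 1 also needs one extra score and the inner products between scores, so it is most relevant when evaluating $f$ dominates the cost. We give no quantitative lower bound on the gain for general $p$, and it may be very small.

## 4 Toy example

We compute the gain for a policy with two modes and a light tail. Take $k=3$ and $p=(\frac12-\varepsilon,\frac12-\varepsilon,\varepsilon,\varepsilon)$, parameterized by logits, so that $e^{\rm BL}=L(S)f$. Up to an additive constant, write $f=(x,-x,y+s,y-s)$. As $\varepsilon\to0$, the gradient tends to $(x/2,-x/2,0,0)$.

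**The existing estimator.** On the common samples $\{1,2,3\}$ and $\{1,2,4\}$, the conductance between a mode and a tail element is $\varepsilon+O(\varepsilon^2)$. Half the difference of the two estimates is therefore $\varepsilon(-s,-s,y+s,s-y)+O(\varepsilon^2)$. By unbiasedness, their average is within $O(\varepsilon^2)$ of the gradient. To leading order they contribute $\varepsilon^2(2y^2+4s^2)$ to the variance.

The rare sample $\{1,3,4\}$ has probability $7\varepsilon^2+O(\varepsilon^3)$. On it, $W_{13},W_{14}\to\frac17$ and $W_{34}\to\frac1{14}$, so the estimate tends to

$$\tfrac17\,(2x-2y,\;0,\;y-x+2s,\;y-x-2s).$$

The sample $\{2,3,4\}$ is symmetric. Adding the contributions gives

$$\varepsilon^{-2}\operatorname{Var}(e^{\rm BL})\to\tfrac17\,(33x^2+26y^2+44s^2).$$

**The improved estimator.** On $\{1,3,4\}$, the unevaluated sample reveals the missing mode. We return

$$\tfrac3{20}\Big(f_1-\tfrac{f_3+f_4}2\Big)(g_1-g_2),$$

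and act symmetrically on $\{2,3,4\}$. This shifts the mean by $O(\varepsilon^2)$. Since $V_D=V_{\{1,2,3\}}+V_{\{1,2,4\}}$, a linear correction of size $O(\varepsilon^2)$ on the common samples restores exact unbiasedness. The correction changes the variance by $O(\varepsilon^3)$. The resulting estimator $e^*$ has

$$\varepsilon^{-2}\operatorname{Var}(e^*)\to3.43\,x^2+2.63\,y^2+4\,s^2 .$$

The ratios of the coefficients are approximately $0.728$, $0.708$ and $0.636$. For all small $\varepsilon$, we therefore have $\operatorname{Var}(e^*)\le0.73\operatorname{Var}(e^{\rm BL})$ **for every $f$**, using the same three evaluations.

## 5 Discussion

Conditioning on the unordered set removes the randomness in the order, but it leaves the freedom to move weight between different sets. One or two unevaluated samples let an estimator use that freedom without enumerating the domain. For the softmax gradient estimator with baseline, a linear improvement on the same sample exists exactly when $k\ge3$ and the policy is non-uniform. We have not run training experiments. It remains open how large the uniform gain can be, and which distributions are exceptional in Theorem 2(a).

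## A Proof of Lemma 2

We first prove a moment inequality by the classical method of counting sign changes (Karlin & Studden, 1966).

**Lemma 3.** *Let $\phi$ be a positive density on $(0,\infty)$ with $\phi(t)/t$ strictly log-concave. Then its cumulants satisfy $\kappa_3<\kappa_1\kappa_2$.*

*Proof.* We compare with densities $\phi_0\propto te^{-\beta t}\mathbb I\{t>t_0\}$. Recall that a non-zero function orthogonal to all polynomials of degree below $n$ changes sign at least $n$ times.

First take $t_0=0$ and match the mean. Then $\phi-\phi_0$ has the sign of a strictly concave function, so its sign pattern is $-,+,-$. Integrating it against the monic quadratic that vanishes at the sign changes shows that $\phi$ has the smaller variance. That is, $\kappa_2<\kappa_1^2/2$.

For $\beta=1$ and $\pi=1/(1+t_0)$, the law $\phi_0$ is that of $t_0+T+JT'$. Here $T,T'$ are standard exponential and $J$ is Bernoulli($\pi$), all independent. Its cumulants are

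$$\kappa_1=\pi+\pi^{-1},\qquad\kappa_2=1+2\pi-\pi^2,\qquad\kappa_3=2+6\pi-6\pi^2+2\pi^3,$$

so $\kappa_1\kappa_2-\kappa_3=(1-\pi)^3(1+3\pi)/\pi\ge0$.

In this family $\kappa_2/\kappa_1^2$ takes every value in $(0,\frac12)$. After rescaling, some $\phi_0$ with $t_0>0$ thus has the mean and variance of $\phi$. The difference $\phi-\phi_0$ is positive before $t_0$, and afterwards has the sign of a strictly concave function. It must change sign three times, so its pattern is $+,-,+,-$. Integrating against the corresponding monic cubic gives $\kappa_3(\phi)<\kappa_3(\phi_0)\le\kappa_1\kappa_2$. ∎

*Proof of Lemma 2.* Let

$$\gamma(t)=e^{-q_Ut}\prod_{j\in U\setminus\{1,2,3\}}(1-e^{-p_jt}),\qquad H(s)=\int_0^\infty e^{-st}\gamma(t)\,dt\quad(s>0).$$

The product is non-empty, so $\gamma$ is strictly log-concave. Put $\mu=(p_1+p_2+p_3)/2$, $x_i=H(p_i)$ and $y_i=H(2\mu-p_i)$. By (1), $w_i(U\setminus l)=p_i(x_l-y_i)/n_l$ for distinct $i,l\in\{1,2,3\}$, where $n_l>0$ does not depend on $i$. The difference of the two products in Lemma 2 is therefore a positive multiple of

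$$\begin{aligned}&(x_2-y_1)(x_3-y_2)(x_1-y_3)-(x_1-y_2)(x_2-y_3)(x_3-y_1)\\&\qquad=\sum_{\rm cyclic}x_1y_1\big[(x_2+y_2)-(x_3+y_3)\big].\end{aligned}$$

This vanishes exactly when the points $(x_i+y_i,\,x_iy_i)$ are collinear. Let a subscript $\pm$ denote evaluation at $\mu\pm v$. The points lie on the curve

$$(X(v),Y(v))=(H_-+H_+,\;H_-H_+),\qquad0\le v<\mu,$$

at $v_i=|\mu-p_i|$. These parameters are distinct, because $p_i\ne p_j$ and $p_i+p_j<2\mu$. It suffices to show that the curve is the graph of a strictly concave function.

Put $P=-H'$ and $M=-P'/P$. For $v>0$ we have $X'=P_--P_+>0$, and differentiation gives

$$Y''X'-X''Y'=P_-P_+\big[(M_-+M_+)(H_--H_+)-2(P_--P_+)\big].$$

Regard $M$ as a function of $H$. Since $P_--P_+=\int_{H_+}^{H_-}M\,dH$, the bracket is twice the error of the trapezoid rule for this integral. It is negative if $M$ is strictly concave in $H$.

Finally, let $\kappa_j(s)$ be the cumulants of the density $te^{-st}\gamma(t)/P(s)$. Then $M=\kappa_1$ and $\kappa_j'=-\kappa_{j+1}$, so Lemma 3 gives

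$$\frac{d^2M}{dH^2}=\frac{\kappa_3-\kappa_1\kappa_2}{P^2}<0.\qquad∎$$

## B Proof of Theorem 2(a)

Condition on $S^{k+2}=A$, and let $X(S)=(w(S)-\mathbb E[w\mid A])^\top$. We show that every certificate $\Sigma$ is zero, provided finitely many non-zero rational functions of $p$ do not vanish. Applying Lemma 1(a) to every $A$ then proves the theorem. Decreasing $\varepsilon$ there keeps the weights positive.

**Step 1: on each $(k+1)$-subset $U\subset A$, the form $\Sigma$ is a multiple of $Q_U^+$.** By (4), there are a linear functional $\lambda$ on $V_U$ and numbers $\xi_l$ such that

$$d_l^\top\Sigma x=\lambda(x)+\xi_lx_l/m_l\qquad(x\in V_U). \tag{7}$$

Put $\eta_i=\lambda(d_i)$ and $K_{il}=c_{il}/(m_im_l)$. The symmetry $d_l^\top\Sigma d_i=d_i^\top\Sigma d_l$ reads

$$\eta_i-\eta_l=K_{il}(\xi_i-\xi_l).$$

For four elements $1,2,3,4\in U$, eliminating $\eta$ gives

$$(K_{il}-K_{i4})(\xi_i-\xi_4)=(K_{il}-K_{l4})(\xi_l-\xi_4)\qquad(1\le i<l\le3).$$

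Up to sign, the determinant of this system is

$$\Gamma(K)=(K_{12}-K_{14})(K_{23}-K_{24})(K_{13}-K_{34})-(K_{12}-K_{24})(K_{23}-K_{34})(K_{13}-K_{14}).$$

If $\Gamma\ne0$ for all choices of four elements, then $\xi$ and $\eta$ are constant. Since $\sum_lm_ld_l=0$, we get $\eta=0$. The $d_l$ span $V_U$, so $\lambda=0$. Equations 6 and 7 now give the claim.

It remains to check that the rational function $\Gamma$ is not identically zero. We have

$$K_{il}=z(U)\tilde K_{il}-1,\qquad\tilde K_{il}=\frac{z(U\setminus il)}{z(U\setminus i)\,z(U\setminus l)},$$

so $\Gamma(K)=z(U)^3\,\Gamma(\tilde K)$. For $k=3$, evaluate recursion (2) at the formal point $(p_1,p_2,p_3,p_4)=(0,2,-2,4)$:

| Set | 12 | 34 | 13 | 24 | 14 | 23 | 123 | 124 | 134 | 234 |
|---|---|---|---|---|---|---|---|---|---|---|
| $z$ | $0$ | $0$ | $\frac49$ | $\frac4{15}$ | $-\frac29$ | $-\frac23$ | $-\frac29$ | $-\frac2{225}$ | $-\frac29$ | $\frac2{15}$ |

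This gives $\tilde K_{12}=\tilde K_{34}=0$, $\tilde K_{13}=-225$, $\tilde K_{24}=9$, $\tilde K_{14}=\frac{45}2$ and $\tilde K_{23}=-\frac{225}2$. Hence $\Gamma(\tilde K)=-364500$. It follows that $\Gamma(K)\ne0$ at some positive $p_1,\dots,p_4$ with sum below one.

For $k>3$, multiply these four probabilities and $q_U$ by $\delta$. Add $k-3$ elements to $U$ that share mass $1-\delta$ equally. After rescaling $t$ by $\delta$, their factors in the density tend to one as $\delta\to0$. By dominated convergence, the $K_{il}$ with $i,l\le4$ tend to their values for $k=3$. So $\Gamma\not\equiv0$ for every $k\ge3$.

**Step 2: the multiples are zero.** Write $A=S\cup\{a,b\}$, $U=S\cup\{a\}$ and $U'=S\cup\{b\}$, and choose $1,2,3\in S$. By Step 1, the form $\Sigma$ equals $\alpha Q_U^+$ on $V_U$ and $\alpha'Q_{U'}^+$ on $V_{U'}$. Thus $\alpha\,\Omega_{1j}(Q_U)=\alpha'\,\Omega_{1j}(Q_{U'})$ for $j=2,3$. This forces $\alpha=\alpha'=0$ unless the rational function

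$$\Psi=\frac{\Omega_{12}(Q_U)}{\Omega_{13}(Q_U)}-\frac{\Omega_{12}(Q_{U'})}{\Omega_{13}(Q_{U'})}$$

vanishes.

To see that $\Psi\not\equiv0$ on the simplex, allow $p_i=0$, with $h_i=1/t$. The conductances remain positive and, by (2), continuous as long as $q_U,q_{U'}>0$. Take $p_1=p_2=0$, $p_a=\delta$ and $p_b=\frac1{k-1}-\delta$. Give the other elements of $S$ probability $\frac1{k-1}$, and elements outside $A$ probability zero.

As $\delta\to0$, the conductances on $U$ have positive limits, so the first ratio in $\Psi$ does too. On $U'$, the density of $t$ is proportional to

$$t^2e^{-\delta t}\prod_{j\in U'\setminus\{1,2\}}(1-e^{-p_jt}),$$

with normalizing constant asymptotic to $2/\delta^3$. Hence $c_{12}=\operatorname{Var}(1/t)\sim\delta^2/4$. Since $h_3$ decays exponentially and $h_j\le1/t$, we also have $c_{3j}\le\langle h_3h_j\rangle_{U'}=O(\delta^3)$. The bounds $\Omega_{12}\le1/c_{12}$ and $\Omega_{13}\ge1/\sum_{j\ne3}c_{3j}$ show that the second ratio is $O(\delta)$. So $\Psi\ne0$ for small $\delta$, and also at nearby positive distributions.

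Outside the zero sets of all the functions $\Gamma$ and $\Psi$, the form $\Sigma$ vanishes on every $V_U$. In particular it vanishes at every $\mathbf 1_i-\mathbf 1_j$ with $i,j\in A$, so $\Sigma=0$. ∎

## C Proof of Theorem 4

Suppose such an estimator exists. For $f=0$ it returns zero almost surely. Let $\pi_i$ be the probability that it then evaluates $i$, so that $\sum_i\pi_i\le k-1$. For $f=\mathbf 1_i$ it behaves identically until it evaluates $i$, so its output is non-zero with probability at most $\pi_i$. Cauchy–Schwarz and the assumed variance bound give $p_i^2\le\pi_i\,\mathbb E[w_i(S^k)^2]$.

Since $\sum_iP(i\in S^{k-1})=k-1$, we get a contradiction once we prove

$$\mathbb E[w_i(S^k)^2]<p_i^2/P(i\in S^{k-1}). \tag{8}$$

Give each $l\ne i$ an independent exponential clock of rate $p_l$. Let $\tau_j$ be the $j$-th smallest clock, with density $\phi_j$, and let $F(t)=1-e^{-p_it}$. Then $P(i\in S^{k-1})=\mathbb EF(\tau_{k-1})$. By Jensen's inequality and (1),

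$$\mathbb E[w_i(S^k)^2]<\sum_{S\ni i}P(S^k=S)\,\langle u_i^2\rangle_S=p_i^2\,\mathbb E[1/F(\tau_k)].$$

Put $y_l=e^{p_lt}-1$, and let $\sigma_j$ be the $j$-th elementary symmetric polynomial. Let $\zeta$ list the eigenvalues of $\operatorname{diag}(y_l)_{l\ne i}$ compressed to the hyperplane orthogonal to $(\sqrt{p_l})_{l\ne i}$. The characteristic polynomial of this compression gives

$$\sum_{l\ne i}p_l\prod_{m\ne i,l}(x+y_m)=(1-p_i)\prod_n(x+\zeta_n).$$

Comparing coefficients, $\phi_j(t)=(1-p_i)e^{-(1-p_i)t}\sigma_{j-1}(\zeta)$. Therefore

$$\frac{\phi_k(t)}{F(t)\,\phi_{k-1}(t)}=\frac t{F(t)}\cdot\frac{\sigma_{k-1}(\zeta/t)}{\sigma_{k-2}(\zeta/t)} .$$

Each $y_l/t$ increases with $t$, and hence so does each $\zeta_n/t$. By Newton's inequalities, $\sigma_{k-1}/\sigma_{k-2}$ is non-decreasing in each argument. The factor $t/F(t)$ also increases. So $\phi_k$ stochastically dominates the density proportional to $F\phi_{k-1}$. Integrating the decreasing function $1/F$ against both gives $\mathbb E[1/F(\tau_k)]\le1/\mathbb EF(\tau_{k-1})$, which proves (8). ∎
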